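# Mixtures of $m^2$ States in Stationary Populations of Kuramoto Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hannay, Forger and Booth observed that the Daido order parameters of circadian neurons approximately obey $R_m=R_1^{m^2}$. We ask which frequency distributions stand behind this ansatz, as the Cauchy distribution stands behind the Ott–Antonsen relation $R_m=R_1^m$. We answer the question for synchronized stationary states of the infinite, globally coupled Kuramoto model, with or without white noise. Short of perfect synchrony, no frequency distribution makes the ansatz exact. For frequencies symmetric about the collective frequency, however, the phase distribution is a *mixture* of $m^2$ states at all coupling and noise strengths if and only if the frequency distribution is a scale mixture of Gaussians. The proof rests on an exact formula in terms of the Brownian meander. For Gaussian frequencies we obtain the optimal upper and lower bounds on every $R_m$ in terms of $R_1$. Finally, among Gaussian scale mixtures, the phase distribution determines the coupling, the noise and the frequency distribution up to the unit of time.

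---

Large populations of coupled oscillators are commonly studied through the noisy Kuramoto model [1,2],

$$\dot\phi_i=\omega_i+\frac KN\sum_{j=1}^N\sin(\phi_j-\phi_i)+\sqrt D\,\eta_i(t),\tag{1}$$

where the natural frequencies $\omega_i$ have distribution $g$ and $\langle\eta_i(t)\eta_j(t')\rangle=2\delta_{ij}\delta(t-t')$. The phase distribution is encoded in the Daido order parameters $Z_m=\langle e^{im\phi}\rangle$, with moduli $R_m$. For Cauchy frequencies and $D=0$, the Ott–Antonsen reduction gives the exact relation $R_m=R_1^m$ [3].

Hannay, Forger and Booth found that circadian recordings and several biological models are better described by the $m^2$ ansatz $R_m=R_1^{m^2}$ [4]. This is the relation satisfied by a wrapped Gaussian, which had earlier served as a moment closure [5]. They supported it by a small-angle expansion, argued heuristically that $R_m\ge R_1^{m^2}$, and recommended it for light-tailed frequency distributions such as the Gaussian.

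Later work compared the ansatz numerically with circular cumulant closures [6] and developed approximate reductions for Gaussian frequencies [7,8]. The closest rigorous results we know concern the second harmonic of *identical* oscillators. Their stationary law is von Mises, and $R_1^4<R_2<R_1^2$ follows from inequalities for Bessel functions [9,10]. With both noise and Gaussian heterogeneity the system is out of equilibrium, and its phase density is usually given as an average of ratios of integrals [2,11].

In this work we ask whether some frequency distribution produces the $m^2$ law exactly. We show that none does, and we find all symmetric distributions that always produce a mixture of $m^2$ laws. We then use the mixture to determine the accuracy of the ansatz and to separate noise from heterogeneity.

## Results

We consider the continuum limit of Eq. (1) and states with $R_1>0$ that are stationary in a rotating frame. Frequencies are measured in this frame, and the mean phase is zero. With $h=KR_1>0$, an oscillator of frequency $\omega$ obeys

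$$d\phi=(\omega-h\sin\phi)\,dt+\sqrt{2D}\,dW .$$

For $D>0$, put $x=h/D$. The stationary density is [2]

$$f_\omega(\phi)=C_\omega\int_0^{2\pi}e^{-\omega y/D}\,e^{x\cos\phi-x\cos(\phi+y)}\,dy,\tag{2}$$

with a normalizing constant $C_\omega>0$. For $D=0$ we take Kuramoto's standard state. There $f_\omega$ is a point mass at $\arcsin(\omega/h)$ if $|\omega|\le h$, and otherwise

$$f_\omega(\phi)=\frac{\sqrt{\omega^2-h^2}}{2\pi|\omega-h\sin\phi|}.\tag{3}$$

The phase distribution is $f=\int f_\omega\,g(d\omega)$, and $Z_m=\int e^{im\phi}f(d\phi)$. We call $f$ a *synchronized state* if $Z_1=h/K>0$.

If $g$ is symmetric about zero, the $Z_m$ are real and every $h$ with $Z_1>0$ gives a synchronized state for $K=h/Z_1$. We therefore use $h$ as the coupling parameter. Three auxiliary lemmas are proved in the Methods section.

### Absence of Pure $m^2$ States

**Theorem 1.** *Consider a synchronized state with any frequency distribution $g$ and any $D\ge0$. There is no $\alpha>2$ such that $R_m\le m^{-\alpha m}$ for all large $m$. In particular, $R_m=R_1^{m^2}$ can hold for all $m$ only if $R_1=1$.*

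*Proof.* Suppose such an $\alpha$ exists, and set
$$F(c)=1+2\sum_{m\ge1}(\operatorname{Re}Z_m)\,T_m(c),$$
where $T_m$ are the Chebyshev polynomials. Since $|T_m(c)|\le(2|c|+1)^m$, the function $F$ is entire of order at most $1/\alpha<1/2$. The even part of $f$ has density $F(\cos\phi)/2\pi$.

For $D>0$, averaging Eq. (2) gives

$$f(\phi)=\int_0^{2\pi}e^{x\cos\phi-x\cos(\phi+y)}\lambda(y)\,dy,\qquad \lambda(y)=\int C_\omega e^{-\omega y/D}g(d\omega).\tag{4}$$

The positive function $\lambda$ is integrable because $f$ has mass one. Taking even parts and continuing analytically, we find
$$F(c)=2\pi\int_0^{2\pi}e^{xc(1-\cos y)}\cosh\!\big(x\sqrt{1-c^2}\,\sin y\big)\lambda(y)\,dy .$$
For $c\le-1$ the hyperbolic cosine becomes a cosine, so $F$ is bounded there.

For $D=0$, only drifting oscillators reach the arc $\cos\phi<0$. Hence, for $-1<c<0$,

$$F(c)=\int_{|\omega|>h}\frac{|\omega|\sqrt{\omega^2-h^2}}{\omega^2-h^2+h^2c^2}\,g(d\omega).\tag{5}$$

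The right side is analytic in $\operatorname{Re}c<0$ and lies in $[0,1]$ for $c\le-1$.

In both cases $F$ is bounded on a ray. An entire function of order less than $1/2$ that is bounded on a ray is constant [12]. Thus $\operatorname{Re}Z_1=0$, a contradiction. ∎

### Heterogeneity as a Random Noise Strength

Define
$$k(u)=h\int_0^ue^{-Dy}dy,\qquad V(u)=\tfrac12h^2e^{-2Du}.$$
The function $k$ maps $(0,\infty)$ increasingly onto $(0,h/D)$, where $h/0=\infty$.

Let $(M_t)_{0\le t\le v}$ be a Brownian meander of duration $v$. We need only the following description [13]. The endpoint $M_v$ has density $(u/v)e^{-u^2/2v}$. Given $M_v=u$, the path is the modulus of a three-dimensional Brownian bridge $\mathbf b$ from the origin to a point at distance $u$. For this bridge, write
$$G_v(u)=\mathbb E\exp\Big[-\int_0^vV(|\mathbf b_t|)\,dt\Big].$$

**Theorem 2.** *Let $g$ be a centered Gaussian of variance $\sigma^2>0$, and put $v=1/\sigma^2$. For all $h>0$ and $D\ge0$,*

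$$f(\phi)=\frac1{2\pi}\,\mathbb E\exp\Big[k(M_v)\cos\phi-\int_0^vV(M_t)\,dt\Big].\tag{6}$$

*Proof.* We solve the Cauchy case for every width and then invert a Laplace transform in the squared width.

*Cauchy frequencies.* Let $a_m(\gamma)$, $m\ge0$, denote $Z_m$ for the centered Cauchy distribution of width $\gamma>0$, at the same $h$ and $D$. By Lemma A, with $\nu=\gamma/D$,

$$a_m(\gamma)=\frac{I_{m+\nu}(x)}{I_\nu(x)}\quad(D>0),\qquad a_m(\gamma)=\Big(\frac{\sqrt{\gamma^2+h^2}-\gamma}{h}\Big)^m\quad(D=0).\tag{7}$$

For $p>1$ and $z=p-\sqrt{p^2-1}$, we have the classical transforms [14]
$$\int_0^\infty e^{-pt}I_n(t)\,dt=\frac{z^n}{\sqrt{p^2-1}},\qquad\int_0^\infty e^{-pt}\,\frac{\nu I_\nu(t)}t\,dt=z^\nu ,$$
valid for real $n\ge0$ and $\nu>0$. Multiplying them gives the convolution formula
$$I_{m+\nu}(x)=\int_0^xI_m(x-t)\,\frac{\nu I_\nu(t)}{t}\,dt .$$
For $D>0$, the substitution $t=xe^{-Du}$ turns this into

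$$a_m(\gamma)=\gamma\int_0^\infty I_m(k(u))\,\chi(u)\,du,\tag{8}$$

where $\chi(u)=I_\nu(xe^{-Du})/I_\nu(x)$. For $D=0$, the first transform gives Eq. (8) with $\chi(u)=e^{-u\sqrt{\gamma^2+h^2}}$.

*A first-passage formula.* In both cases $0<\chi\le1$, $\chi(0)=1$ and
$$\tfrac12\chi''=\big(\tfrac12\gamma^2+V\big)\chi .$$
For $D>0$ this is the modified Bessel equation. Let $B$ be a standard Brownian motion started at $u$, and let $\tau$ be its hitting time of zero. Itô's formula and optional stopping give
$$\chi(u)=\mathbb E\exp\Big[-\tfrac12\gamma^2\tau-\int_0^\tau V(B_t)\,dt\Big].$$
The time $\tau$ has density $u(2\pi v^3)^{-1/2}e^{-u^2/2v}$. Given $\tau=v$, the reversed path has the law of $|\mathbf b|$ [15]. By Tonelli's theorem, Eq. (8) becomes

$$\frac{a_m(\gamma)}\gamma=\int_0^\infty\frac{e^{-\gamma^2v/2}}{\sqrt{2\pi v}}\;\mathbb E\Big[I_m(k(M_v))\,e^{-\int_0^vV(M_t)dt}\Big]\,dv.\tag{9}$$

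*Inversion.* The Cauchy density is a mixture of Gaussian densities,
$$\frac{\gamma}{\pi(\gamma^2+\omega^2)}=\gamma\int_0^\infty\frac{e^{-\gamma^2v/2}}{\sqrt{2\pi v}}\;\sqrt{\frac v{2\pi}}\,e^{-v\omega^2/2}\,dv .$$
At fixed $h$, the order parameters are linear in $g$. So Eq. (9) remains true if the expectation is replaced by the value of $Z_m$ for Gaussian frequencies of variance $1/v$.

Both functions of $v$ are continuous. For the expectation, this follows from Brownian scaling and dominated convergence, using $I_m(k(u))\le e^{hu}$. By uniqueness of Laplace transforms they agree for every $v$. The two sides of Eq. (6) therefore have the same Fourier coefficients. ∎

Changing variables in Eq. (6) gives

$$f(\phi)=\frac1{2\pi}\int_0^{h/D}e^{\kappa\cos\phi}\,w(\kappa)\,d\kappa,\qquad w(k(u))=\frac{u\,e^{-u^2/2v}\,G_v(u)}{v\,h\,e^{-Du}} .\tag{10}$$

We call $w$ the *weight* of $f$, and extend it by zero for $\kappa\ge h/D$. Thus $f$ is a mixture of the von Mises densities $e^{\kappa\cos\phi}/2\pi I_0(\kappa)$, with mixing density $I_0w$ positive on $(0,h/D)$.

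Each component is the equilibrium of identical oscillators in the field $h$ with noise strength $h/\kappa>D$. As far as the phase distribution is concerned, Gaussian heterogeneity is exactly a random increase in the noise.

For $D=0$ and $\rho=h/\sigma$, Eq. (6) reads

$$f(\phi)=\frac1{2\pi}\int_0^\infty r\,e^{-(r^2+\rho^2-2r\rho\cos\phi)/2}\,dr .\tag{11}$$

This is the *projected normal* law [16], the law of $\arg(\rho+X+iY)$ for independent standard Gaussians $X,Y$. Its weight is $w_\rho(\kappa)\propto\kappa e^{-\kappa^2/2\rho^2}$.

### Frequency Distributions Behind the Scaling

A *Gaussian scale mixture* is the law of $\sqrt S\,X$, where $S\ge0$ is a finite random variable independent of the standard Gaussian $X$. Examples include the Gaussian, Laplace, Student and Cauchy distributions.

Write $r_m(\kappa)=I_m(\kappa)/I_0(\kappa)$ for the von Mises order parameters. The value $\kappa=\infty$ denotes the point mass at zero, with $r_m(\infty)=1$. Hartman and Watson [17] proved that every von Mises law is a mixture of wrapped Gaussians. That is, $r_m(\kappa)=\mathbb E[Q_\kappa^{m^2}]$ for a random variable $Q_\kappa\in[0,1]$ and all $m\ge1$.

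**Theorem 3.** *For $g$ symmetric about zero, the following are equivalent.*

*(a) $g$ is a Gaussian scale mixture.*

*(b) For all $h>0$ and $D\ge0$, $f$ is a mixture of centered von Mises laws with $0<\kappa\le h/D$.*

*(c) For all $h>0$ and $D\ge0$, there is a random variable $Q\in[0,1]$ such that*
$$Z_m=\mathbb E\big[Q^{m^2}\big]\quad\text{for all }m\ge1.\tag{12}$$

*(d) A representation (12) exists for $D=0$ along some sequence $h_n\to\infty$.*

*Proof.* Statement (b) holds for Gaussian $g$ by Eq. (10). It holds for $g=\delta_0$ with $\kappa=h/D$. By linearity, (a) implies (b). The Hartman–Watson theorem shows that (b) implies (c), and (c) contains (d).

Assume (d), and put $S_n=-2h_n^2\log Q_n\in[0,\infty]$. Along a subsequence, $S_n$ converges in law to some $S\in[0,\infty]$. Fix $t>0$ and let $m_n=\lceil th_n\rceil$. Every fixed frequency is eventually locked, and $e^{im_n\arcsin(\omega/h_n)}\to e^{it\omega}$. Also $e^{-(m_n/h_n)^2s/2}\to e^{-t^2s/2}$ uniformly for $s\in[0,\infty]$. Passing to the limit in Eq. (12) gives
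$$\int e^{it\omega}g(d\omega)=\mathbb E\,e^{-t^2S/2}.$$
Letting $t\to0$ shows that $S$ is finite almost surely, and (a) follows. ∎

Under (a), convexity of $t\mapsto\log\mathbb E\,Q^t$, applied at $t=1,4,m^2$, gives for $m\ge2$

$$R_m\ \ge\ \frac{R_1^{m^2}}{p_*^{\,m^2-1}}\ \ge\ R_1^{m^2},\qquad p_*=\big(R_1^4/R_2\big)^{1/3}\le1 .\tag{13}$$

The middle expression is the corrected ansatz of Ref. [4], with $p_*$ in place of the locked fraction. The heuristic lower bound of Ref. [4] is therefore valid for all Gaussian scale mixtures.

Light tails do not guarantee that bound. Let $D=0$, and let $g$ be symmetric with a finite fourth moment. As $h\to\infty$, the drifting oscillators have mass $o(h^{-4})$. Averaging $\cos\phi=\sqrt{1-\omega^2/h^2}$ and $\cos2\phi=1-2\omega^2/h^2$ over the locked ones gives
$$R_1=1-\frac{\langle\omega^2\rangle}{2h^2}-\frac{\langle\omega^4\rangle}{8h^4}+o(h^{-4}),\qquad R_2=1-\frac{2\langle\omega^2\rangle}{h^2}+o(h^{-4}),$$
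and hence
$$R_2-R_1^4=\frac{\langle\omega^4\rangle-3\langle\omega^2\rangle^2}{2h^4}+o(h^{-4}).$$
The test distribution $g\propto e^{-\omega^4/a}$ of Ref. [4] has kurtosis $\Gamma(1/4)^2/[4\Gamma(3/4)^2]\approx2.19$. Without noise it therefore has $R_2<R_1^4$ for all large $h$.

### Accuracy for Gaussian Frequencies

The first order parameter increases strictly from 0 to 1 along both the von Mises family and the projected normal family. Indeed, $r_1'(\kappa)$ is the variance of $\cos\phi$, and $\cos\arg(\rho+X+iY)$ increases with $\rho$.

We may therefore define $L_m(R)$ and $U_m(R)$ as the $m$th order parameters of the von Mises law and the projected normal law, respectively, whose first order parameter is $R$. These two curves describe pure noise and pure heterogeneity.

**Theorem 4.** *Let $g$ be a centered Gaussian with standard deviation $\sigma\ge0$, and let $D\ge0$, with $\sigma$ and $D$ not both zero. For every $h>0$ and $m\ge2$,*

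$$R_1^{m^2}<L_m(R_1)\le R_m\le U_m(R_1)<R_1^m .\tag{14}$$

*The lower bound $L_m$ is attained exactly when $\sigma=0$, and the upper bound $U_m$ exactly when $D=0$.*

*Proof.* The first inequality is Jensen's inequality for $Q_\kappa$. It is strict because $Q_\kappa$ is not constant, by Theorem 1 with $g=\delta_0$.

By Lemma B, $L_m$ is strictly convex. Since $R_m=\mathbb E\,L_m(r_1(\kappa))$ and $R_1=\mathbb E\,r_1(\kappa)$ under the mixing law, Jensen's inequality gives the second bound. Equality holds exactly when $\kappa$ is constant, that is, when $\sigma=0$.

For the upper bounds we use the cut argument of Karlin and Novikoff [18]. Let $w$ and $\tilde w$ be the weights of two phase distributions with the same $R_1$. Suppose that they are not equal almost everywhere and that $\{w>\tilde w\}$ is an interval, with endpoints $0\le\kappa_1<\kappa_2\le\infty$.

Let $\ell$ be the affine function agreeing with $L_m$ at $r_1(\kappa_1)$ and $r_1(\kappa_2)$. Then $(L_m-\ell)(r_1(\kappa))$ is negative between the endpoints and positive beyond them. The total masses and first order parameters agree, so

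$$\int I_m\,(\tilde w-w)\,d\kappa=\int(L_m-\ell)(r_1)\;I_0\,(\tilde w-w)\,d\kappa>0 .\tag{15}$$

In words, the weight $\tilde w$ gives the larger $R_m$.

Now let $\sigma,D>0$, and choose $\rho$ so that the projected normal law has the given $R_1$. By Eq. (10),
$$\log\frac{w(k(u))}{w_\rho(k(u))}=\text{const}+\log G_v(u)-\frac{u^2}{2v}+Du+\log\frac u{k(u)}+\frac{k(u)^2}{2\rho^2}.$$
Every term is a concave function of $u^2$:

- For $\log G_v$ this is Lemma C, and for $-u^2/2v$ and $Du$ it is clear.
- The derivative of $\log(u/k(u))$ is $D[1/t-1/(e^t-1)]$ with $t=Du$. This is positive, and it decreases because $2\sinh(t/2)>t$. An increasing concave function of $u$ is concave in $u^2$.
- The derivative of $k^2$ with respect to $u^2$ is $k'(u)\,k(u)/u$, a product of positive decreasing functions.

Hence $\{w>w_\rho\}$ is an interval. The two weights have different supports, so Eq. (15) gives $R_m<U_m(R_1)$.

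If $D=0$, then $R_m=U_m(R_1)$ by Eq. (11). If $\sigma=0$, then $R_m=L_m(R_1)<U_m(R_1)$, by the strict Jensen inequality applied to the projected normal law.

Finally, Eq. (8) with $D=0$ and $h=1$ shows that the wrapped Cauchy law with order parameters $R_1^m$ has weight $\gamma e^{-\kappa\sqrt{1+\gamma^2}}$ for a suitable $\gamma$. The ratio of $w_\rho$ to this weight is strictly log-concave. A second application of Eq. (15) gives $U_m(R_1)<R_1^m$. ∎

The macroscopic amplitude equation of Ref. [4] uses the ansatz only at $m=2$, where the error can now be read off. For the von Mises law with $\epsilon=1/\kappa$,
$$R_1=1-\tfrac12\epsilon-\tfrac18\epsilon^2-\tfrac18\epsilon^3+O(\epsilon^4),\qquad R_2=1-2\epsilon R_1 .$$
For the projected normal law with $\epsilon=1/\rho^2$, averaging over the locked oscillators gives
$$R_1=1-\tfrac12\epsilon-\tfrac38\epsilon^2-\tfrac{15}{16}\epsilon^3+O(\epsilon^4),\qquad R_2=1-2\epsilon+O(\epsilon^4).$$
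To leading order, $R_2-R_1^4$ equals $\epsilon^3/2$ in the first case and $2\epsilon^3$ in the second. By Theorem 4, as $R_1\to1$,

$$4-o(1)\ \le\ \frac{R_2-R_1^4}{(1-R_1)^3}\ \le\ 16+o(1),\tag{16}$$

uniformly in $K$, $D$ and $\sigma$. Both constants are sharp. By comparison, the Ott–Antonsen closure has the first-order error $R_1^2-R_2\sim2(1-R_1)$.

### Separating Noise from Heterogeneity

Although heterogeneity acts as extra noise, the two can be distinguished. The true noise strength marks the edge of the mixing law.

**Theorem 5.** *Suppose two synchronized states have the same $R_m$ for all $m$, and both frequency distributions are Gaussian scale mixtures. Then their parameters $(K,D,g)$ agree up to a change of the unit of time. In each such state,*

$$\lim_{m\to\infty}(m!\,R_m)^{1/m}=\frac{KR_1}{2D}\in(0,\infty].\tag{17}$$

*Proof.* For finite $\kappa$, the power series of $I_m$ gives
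$$\frac{(\kappa/2)^m}{I_0(\kappa)}\le m!\,r_m(\kappa)\le(\kappa/2)^m,$$
while $r_m(\infty)=1$. So the limit in Eq. (17) is half the essential supremum of $\kappa$ under the mixing law. For the law constructed in Theorem 3, that supremum is $h/D$.

Now rescale time so that $h=1$ in both systems. They then share $K=1/R_1$, and they share $D$ by Eq. (17). They also share $f$, because $Z_m=R_m$.

Suppose $D>0$. By Eq. (4), $e^{-x\cos\phi}f(\phi)$ is the circular convolution of $\lambda(-y)$ with $e^{-x\cos y}$. The latter has nonzero Fourier coefficients $(-1)^mI_m(x)$, so $f$ determines $\lambda$. But $\lambda$ is the two-sided Laplace transform of the positive measure $C_\omega g(d\omega)$, finite on an open interval. It therefore determines that measure, and hence $g$.

Suppose $D=0$. The drifting part of $f$ is invariant under $\phi\mapsto\pi-\phi$. Subtracting the reflection of $f$ thus isolates the locked part on $|\phi|<\pi/2$, which gives $g$ on $(-1,1)$. Apart from a possible atom at zero, a Gaussian scale mixture has an even density that is real-analytic for $\omega>0$. So $g$ is determined everywhere. ∎

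The assumption on $g$ cannot be dropped. Take $h=1$ and Cauchy frequencies with $\gamma\ge D>0$. By Eq. (8), the weight is
$$w(\kappa)=\frac{\nu I_\nu(x-\kappa)}{(x-\kappa)I_\nu(x)},\qquad0<\kappa<x,$$
which is bounded and decreasing since $\nu\ge1$. Consequently
$$\tilde g(\omega)=\frac1\pi\int_0^xw(\kappa)\,\frac{\sin(\kappa\sqrt{\omega^2-1})}{\sqrt{\omega^2-1}}\,d\kappa$$
is nonnegative for all real $\omega$.

Use $\tilde g$ as the frequency density of a *noiseless* population, and write $c=\cos\phi\neq0$. The locked oscillators contribute $2\int w\sinh(\kappa c)\,d\kappa$ to $2\pi f$ when $c>0$. The drifting oscillators contribute the integral in Eq. (5). After the substitution $\xi=\sqrt{\omega^2-1}$, Parseval's identity for sine transforms evaluates it as $\int we^{-\kappa|c|}d\kappa$.

The total is $\int we^{\kappa c}d\kappa$. So $\tilde g$ has mass one, and the noiseless population has exactly the same coupling and phase distribution as the noisy Cauchy population.

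## Discussion

For stationary Kuramoto populations, the exact statement behind the $m^2$ ansatz is the averaged relation $Z_m=\mathbb E[Q^{m^2}]$. Among symmetric frequency distributions, its validity at all coupling and noise strengths singles out the Gaussian scale mixtures. The original ansatz amounts to replacing $Q$ by its mean.

Theorem 4 offers an explanation for the collapse of different systems onto similar plots of $R_m$ against $R_1$. All centered Gaussian populations lie between two parameter-free curves, however their disorder is divided between noise and heterogeneity. It also gives a test that requires no fitting. Stationary data lying outside this band, beyond sampling error, are incompatible with that model.

Our results concern stationary states of the infinite, globally coupled model. They do not address stability, transients or sparse networks. The converse in Theorem 3 uses the noiseless system, and we make no converse claim at a fixed $D>0$. Theorem 5 relies on arbitrarily high harmonics, so it does not supply a stable estimator for finite recordings.

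## Methods

**Lemma A.** *For centered Cauchy frequencies, Eq. (7) holds.*

These formulas are known [3,19], and we include a derivation for completeness.

*Proof.* Let $A_m(\omega)=\int e^{im\phi}f_\omega(d\phi)$. For $D>0$, stationarity shows that $b_m=A_m(\omega)$ solves
$$(Dm+s)\,b_m=\tfrac h2(b_{m-1}-b_{m+1}),\qquad m\ge1,$$
with $s=-i\omega$, and $b_m\to0$. For any $s$ with $\operatorname{Re}s\ge0$, multiplying by $\bar b_m$ and summing shows that a solution tending to zero satisfies
$$\sum_{m\ge1}(Dm+\operatorname{Re}s)|b_m|^2=\tfrac h2\operatorname{Re}(b_0\bar b_1).$$
Such a solution therefore vanishes if $b_0=0$.

The sequence $I_{m+s/D}(x)$ is a nonzero solution tending to zero. Hence $I_{s/D}(x)\ne0$ and $A_m(\omega)=a_m(-i\omega)$, where $a_m(s)$ is the expression in Eq. (7) with $\gamma$ replaced by $s$.

For $D=0$, the boundary value $a_1(-i\omega)$ is $e^{i\arcsin(\omega/h)}$ when $|\omega|\le h$. Otherwise it is $i\operatorname{sgn}(\omega)(|\omega|-\sqrt{\omega^2-h^2})/h$, the point whose Poisson kernel is Eq. (3). Again $A_m(\omega)=a_m(-i\omega)$.

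In both cases $a_m$ is holomorphic in $\operatorname{Re}s>0$, continuous up to the boundary, and $O(|s|^{-m})$ at infinity. For $D>0$ the last property follows from the Bessel power series. Poisson's formula for the half-plane then identifies the Cauchy average of $a_m(-i\omega)$ with $a_m(\gamma)$. ∎

**Lemma B.** *For $m\ge2$, the function $L_m$ is strictly convex on $[0,1]$.*

*Proof.* Expanding $e^{2\kappa\cos^2(\phi/2)}$ gives
$$e^\kappa I_m(\kappa)=\sum_{n\ge0}\binom{2n}n\frac{(\kappa/2)^n}{n!}\,\beta_m(n),\qquad\beta_m(n)=\prod_{j=1}^m\frac{(n-j+1)_+}{n+j}.$$
For $n\ge1$ we have $\beta_m(n)-\beta_m(n-1)=m^2\beta_m(n)/n^2$.

Let $\alpha_0+\alpha_1R$ be the tangent to $L_m$ at $r_1(\kappa_0)$, where $0<\kappa_0<\infty$. The nonzero entire function
$$P(\kappa)=e^\kappa(I_m-\alpha_0I_0-\alpha_1I_1)$$
vanishes at least doubly at $\kappa_0$. Its Taylor coefficients have the signs of $d_n=\beta_m(n)-\alpha_0-\alpha_1\beta_1(n)$, and
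$$d_n-d_{n-1}=\frac{\beta_1(n)}{n^2}\Big[m^2\frac{\beta_m(n)}{\beta_1(n)}-\alpha_1\Big].$$
The bracket is nondecreasing in $n$. So $d_n$ has at most two sign changes, and if there are two the pattern is $+,-,+$.

By Descartes' rule for power series [20], the number of positive zeros of $P$, with multiplicity, is at most the number of sign changes. Thus there are exactly two sign changes, and $\kappa_0$ is a double zero and the only positive one. Since $P>0$ for small $\kappa>0$, it is positive at every positive $\kappa\ne\kappa_0$.

Each tangent therefore lies strictly below the rest of the graph on $(0,1)$. Strict convexity extends to the endpoints by continuity. ∎

**Lemma C.** *The function $\log G_v(u)$ is concave in $u^2$.*

*Proof.* Let $\mathcal C$ be the class of bounded positive functions on $\mathbb R^3$ of the form $\Phi(|\mathbf y|^2)$ with $\log\Phi$ concave. It is closed under products and contains the heat kernel $p_\epsilon$. It also contains $e^{-\epsilon V(|\mathbf y|)}$, because $\xi\mapsto e^{-2D\sqrt\xi}$ is convex.

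We claim that convolution with $p_\epsilon$ preserves $\mathcal C$. Put $\xi=|\mathbf y|^2/2\epsilon$. The Poisson mixture representation of the noncentral chi-square law shows that the convolution equals $e^{-\xi}\Sigma(\xi)$, where
$$\Sigma(\xi)=\sum_{n\ge0}\frac{c_n\xi^n}{n!},\qquad c_n=\frac1{\Gamma(n+\frac32)}\int_0^\infty t^{n+1/2}e^{-t}\Phi(2\epsilon t)\,dt .$$

For any integrable log-concave $\varphi$ on $(0,\infty)$, the function $s\mapsto\int t^s\varphi(t)\,dt/\Gamma(s+1)$ is log-concave for $s\ge0$ [21]. Hence $c_{n+1}/c_n$ is nonincreasing. Now $\Sigma'/\Sigma$ is the average of $c_{n+1}/c_n$ under weights proportional to $c_n\xi^n/n!$. These weights increase stochastically with $\xi$, so $\Sigma'/\Sigma$ is nonincreasing. This proves the claim.

Take $\epsilon=v/J$. Starting from $p_\epsilon$, and alternately multiplying by $e^{-\epsilon V}$ and convolving with $p_\epsilon$, we obtain
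$$p_v(\mathbf y)\;\mathbb E\exp\Big[-\epsilon\sum_{j=1}^JV(|\mathbf b_{j\epsilon}|)\Big]\in\mathcal C,$$
where the bridge ends at $\mathbf y$. As $J\to\infty$, this converges pointwise to $p_v(\mathbf y)G_v(|\mathbf y|)$. Since $\log p_v$ is affine in $|\mathbf y|^2$, the lemma follows. ∎

## References

1. Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, 1984).
2. H. Sakaguchi, Prog. Theor. Phys. **79**, 39 (1988).
3. E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).
4. K. M. Hannay, D. B. Forger and V. Booth, Sci. Adv. **4**, e1701047 (2018); arXiv:1701.04404.
5. B. Sonnenschein and L. Schimansky-Geier, Phys. Rev. E **88**, 052111 (2013).
6. D. S. Goldobin, I. V. Tyulkina, L. S. Klimenko and A. Pikovsky, arXiv:1808.07833.
7. I. León and D. Pazó, arXiv:2205.08173.
8. K. Tokunaga, arXiv:2608.27436.
9. L. Bertini, G. Giacomin and K. Pakdaman, J. Stat. Phys. **138**, 270 (2010).
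10. I. Mező and Á. Baricz, arXiv:1601.03199, using J. Idier and G. Collewet, hal-01072813.
11. G. Giacomin, E. Luçon and C. Poquet, arXiv:1111.3581.
12. R. P. Boas, *Entire Functions* (Academic Press, 1954), Ch. 3.
13. J.-P. Imhof, J. Appl. Probab. **21**, 500 (1984).
14. G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. (Cambridge, 1944), Chs. XII–XIII.
15. D. Williams, Proc. London Math. Soc. **28**, 738 (1974).
16. K. V. Mardia and P. E. Jupp, *Directional Statistics* (Wiley, 2000).
17. P. Hartman and G. S. Watson, Ann. Probab. **2**, 593 (1974).
18. S. Karlin and A. Novikoff, Pacific J. Math. **13**, 1251 (1963).
19. V. O. Munyaev, L. A. Smirnov, V. A. Kostin, G. V. Osipov and A. Pikovsky, arXiv:1912.01468.
20. G. Pólya and G. Szegő, *Problems and Theorems in Analysis II* (Springer, 1976), Part V, Ch. 1.
21. S. Karlin, F. Proschan and R. E. Barlow, Pacific J. Math. **11**, 1023 (1961).
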